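# Minimax asymptotic covariance estimation for smooth losses by multilevel Gaussian random perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Lan and Wang (2022) showed that, in fixed dimension, the sandwich covariance matrix of an *M*-estimator can be estimated consistently from loss values alone. We determine how accurately this can be done with $N$ observations, $p$ parameters and an expected number $T$ of exact single-observation loss evaluations. We assume a Lipschitz Hessian, moment and eigenvalue bounds, and a given point close to the true parameter. In every normalized Schatten norm of fixed order $2\le q<\infty$, the minimax mean squared error is of order
$$\min\{1,\ p/N+\beta^2p^2/T\}.$$
Here $\beta\in[1,\sqrt p]$ bounds the expected matrix absolute value of an individual Hessian, which may be indefinite and of full rank. The lower bound covers all adaptive procedures. The upper bound is attained by a multilevel form of Gaussian random perturbation. In spectral norm the bounds agree up to a factor $\log p$, and up to a constant when $T\ge\beta^2Np$.

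*Keywords:* Covariance matrix estimation; Gaussian random perturbation; *M*-estimators; Minimax rate

## 1. Introduction

An *M*-estimator minimizes an average of losses $\ell(X_i,\theta)$ over $\theta\in\mathbb R^p$. Its limiting covariance is typically $\Sigma=\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$, where $\Sigma_1$ is the second moment of the score and $\Sigma_2$ is the expected Hessian. When the loss is available only as a program, both matrices have to be recovered from its values. The relevant cost is then the number of *evaluations*, each returning one number $\ell(X_i,\theta)$.

Zhou et al. (2022) proposed Gaussian random perturbation (GRP) for this task. Their Theorem 1 gives consistency for fixed $p$ when the sample size and the number of perturbations diverge and the perturbation scale vanishes. It provides no rate, and it leaves open how many evaluations the problem requires.

Other work on derivative-free variance estimation includes the finite-difference theory of Hong et al. (2015) and the online estimator of Chen et al. (2024), both for fixed dimension. Randomized Hessian estimators that are linear in the function values were studied by Spall (2000), Balasubramanian and Ghadimi (2022) and Feng and Wang (2023). With $m$ second differences of a function with Hessian $H$, the last of these has leading variance $(p^2/m-1)\|H\|_F^2$. Nonlinear recovery is cheaper for a single matrix of low rank (Cai and Zhang, 2015; Wang et al., 2024). For covariance estimation from data-independent random projections, minimax bounds were given by Azizyan et al. (2018). To our knowledge, the minimax error of sandwich estimation under an evaluation budget has not been determined.

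This article determines it for a class of smooth losses with moment and eigenvalue bounds. The answer depends on $\|E|H|\|$, where $|H|$ is the matrix absolute value of an individual Hessian. Suppose that this quantity is $O(\beta)$, that a point near the truth is given, and that $N\ge Cp/\epsilon^2$. Then order $\beta^2p^2/\epsilon^2$ evaluations are necessary and sufficient for a small error $\epsilon$ in normalized Frobenius norm. The cost thus runs from $p^2/\epsilon^2$ for convex losses to $p^3/\epsilon^2$ without a restriction on $\beta$. By comparison, even for least squares, every unbiased linear scheme needs order $p^3/\epsilon^2$ evaluations to estimate $\Sigma_2$, and the original GRP needs order $Np^3/\epsilon^2$.

Our estimator uses Gaussian perturbations to locate the directions in which an individual loss has large curvature. It measures the curvature in those directions, and recovers the remainder without bias by occasionally working at a finer resolution. Several ingredients are borrowed:

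- the randomized range finder with a Gaussian test (Halko et al., 2011) and rank doubling (Frangella et al., 2023);
- Nyström approximation with a truncated core (see Nakatsukasa and Park, 2023);
- debiasing by a random level (McLeish, 2011; Rhee and Glynn, 2015);
- spectral truncation of matrix averages (Minsker, 2018).

Low-rank approximation as a variance reduction device appears in Meyer et al. (2021) and Epperly (2025). Unbiased approximations governed by the nuclear norm are known when the singular value decomposition is available (Wang et al., 2018; Barnes et al., 2025). The new steps are Proposition 1, which obtains such control in the semidefinite order from inexact differences and with no logarithmic loss, and the matching lower bound for every $\beta$.

Section 2 develops the estimator and states the main theorems. Section 3 compares it with earlier estimators, and Section 4 discusses what remains open. The proofs are in the Appendix.

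## 2. Methodology

Let $X_1,\dots,X_N$ be independent with law $P$, and let $\theta_0$ minimize $E\ell(X,\theta)$. Dots denote derivatives in $\theta$. Put
$$\Sigma_1(\theta)=E\{\dot\ell(X,\theta)\dot\ell^\top(X,\theta)\},\qquad \Sigma_2(\theta)=E\ddot\ell(X,\theta),\qquad \Sigma_j=\Sigma_j(\theta_0).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|=(A^\top A)^{1/2}$. Scalar functions act on symmetric matrices through their eigenvalues. The normalized Schatten norms
$$\|A\|_q=(p^{-1}\operatorname{tr}|A|^q)^{1/q},\qquad \|A\|_\infty=\|A\|,$$
are nondecreasing in $q$. In particular, $\|A\|_2^2=\|A\|_F^2/p$. Throughout, $q\in[2,\infty]$ and
$$s=\min\{q,\ 2+\log p\},$$
so that $\|A\|_q\le e\|A\|_s$. We also set $c_0=1/120$.

### 2.1. Multilevel perturbation of one observation

Fix a centre $\vartheta\in\mathbb R^p$, an observation $x$ and a scale $0<\sigma\le1/2$. Let $f(v)=\ell(x,\vartheta+v)$, $g=\dot f(0)$ and $H=\ddot f(0)$. Suppose that $f$ is twice continuously differentiable on the ball $\|v\|\le2\sigma$, with
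$$\|\ddot f(v)-H\|\le\omega\quad\text{on that ball}.\tag{2.1}$$
For $v\ne0$ and $u=v/\|v\|$, define vectors $\hat g$ and $D(v)$ by
$$e_k^\top\hat g=\frac{f(\sigma e_k)-f(-\sigma e_k)}{2\sigma},\qquad e_k^\top D(v)=\|v\|\,\frac{f(\sigma u+\sigma e_k)-f(\sigma u)-f(\sigma e_k)+f(0)}{\sigma^2}.$$
The vector $\hat g$ costs $2p$ evaluations, and one call to $D$ costs at most $4p$. We apply $D$ to matrices column by column.

The second quotient equals $\int_0^1\!\int_0^1e_k^\top\ddot f(\sigma au+\sigma be_k)u\,da\,db$. This identity and Taylor's formula give
$$\|\hat g-g\|\le\sqrt p\,\omega,\qquad \|D(V)-HV\|_F\le\sqrt p\,\omega\|V\|_F.\tag{2.2}$$
The full finite-difference Hessian $F=D(I_p)$ is symmetric and satisfies $\|F-H\|\le p\omega$. It takes $p$ calls, so we seek a cheaper unbiased substitute.

For a resolution $\mu>0$, construct $B(\mu)$ in two steps.

**Step 1.** For $m=8,16,32,\dots$, carry out the following trial. If $m\ge p$, set $Q=I_p$ and stop. Otherwise draw fresh independent $p\times m$ standard Gaussian matrices $\Omega$ and $\Omega'$. From $D(\Omega)$, compute a matrix $Q$ with $m$ orthonormal columns whose span contains the columns of $D(\Omega)$. Stop if
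$$\|(I-QQ^\top)D(\Omega')\|\le\mu\sqrt m.\tag{2.3}$$

**Step 2.** Let $M$ be the symmetric part of $Q^\top D(Q)$, and let $Z=QM+(I-QQ^\top)D(Q)$. Return $B(\mu)=Z\phi(M)Z^\top$, where $\phi(t)=1/t$ for $|t|>\mu$ and $\phi(t)=0$ otherwise.

The matrix $B(\mu)$ discards small curvature and is therefore biased. To correct this, fix $\tau>0$ and put $J=\lceil\log_2p\rceil$. Let $B_j=B(2^{-j}\tau)$ for $0\le j<J$, and let $B_J=F$. Independently draw a level $\nu$ with $\Pr(\nu=j)=2^{-j}$ for $1\le j\le J$ and $\Pr(\nu=0)=2^{-J}$. Define
$$\hat H=\begin{cases}B_0,&\nu=0,\\ B_0+2^\nu(B_\nu-B_{\nu-1}),&\nu\ge1.\end{cases}\tag{2.4}$$
Only the matrices appearing in (2.4) are computed.

**Proposition 1.** *Assume (2.1) and $p^2\omega\le c_0\tau$. Then $E\hat H=F$ and*
$$E(\hat H-H)^2\preceq C(\tau|H|+p^3\omega^2I).$$
*The expected number of calls to $D$ is at most $C(1+\operatorname{tr}|H|/\tau)$. The constant $C$ is absolute.*

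### 2.2. Asymptotic covariance estimation with a given centre

We use the following conditions, in which $\Lambda\ge1$ and $1\le\beta\le\sqrt p$.

**(C1)** Condition (2.1) holds for $P$-almost every $x$, with a common $\omega\le c_0p^{-3/2}$.

**(C2)** With $g=\dot\ell(X,\vartheta)$ and $H=\ddot\ell(X,\vartheta)$,
$$\|E(\|g\|^2gg^\top)\|\le\Lambda p,\qquad \|EH^2\|\le\Lambda p,\qquad \|E|H|\|\le\Lambda\beta.$$

**(C3)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[\Lambda^{-1},\Lambda]$.

If the Hessian is Lipschitz uniformly in $x$, then (C1) holds for small $\sigma$. The first two bounds in (C2) have the scaling of regression with standardized covariates. Since $(E|H|)^2\preceq EH^2$, the second bound implies the third with $\beta=\sqrt p$. For a convex loss, $E|H|=\Sigma_2(\vartheta)$, so $\beta=1$ is admissible whenever $\|\Sigma_2(\vartheta)\|\le\Lambda$.

Take $K$ independent observations from $P$. Compute $(\hat g_k,\hat H_k)$ for each, using independent perturbations and $\tau=p/\beta$. With $L=\sqrt{Kp/s}$ and $\psi_L(t)=\max\{-L,\min(t,L)\}$, define
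$$\hat\Sigma_1=\frac1K\sum_{k=1}^K\psi_L(\hat g_k\hat g_k^\top),\qquad \hat\Sigma_2=\frac1K\sum_{k=1}^K\psi_L(\hat H_k).\tag{2.5}$$
Let $\hat\Sigma_{2+}$ be $\hat\Sigma_2$ with all eigenvalues below $\Lambda^{-1}$ raised to $\Lambda^{-1}$. The final estimator is $\hat\Sigma=\hat\Sigma_{2+}^{-1}\hat\Sigma_1\hat\Sigma_{2+}^{-1}$.

Unless stated otherwise, $c$ and $C$ now denote positive constants depending only on $\Lambda$.

**Theorem 1.** *Under (C1)–(C2), the expected number of evaluations is at most $C\beta^2pK$, and*
$$E\|\hat\Sigma_j-\Sigma_j(\vartheta)\|_q^2\le C\Big(\frac{sp}{K}+p^2\omega^2\Big),\qquad j=1,2.$$
*If (C3) also holds, then*
$$E\|\hat\Sigma-\Sigma\|_q^2\le C\Big(\frac{sp}{K}+p^2\omega^2+\max_{j=1,2}\|\Sigma_j(\vartheta)-\Sigma_j\|_q^2\Big).$$

To formulate optimality, fix the centre $\vartheta$ and a finite $M_3\ge0$, which may depend on $p$ and $N$. Let $\mathcal M_\beta$ consist of all pairs $(\ell,P)$ such that:

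- (C2) and (C3) hold;
- $\ddot\ell(x,\cdot)$ is $M_3$-Lipschitz on the unit ball about $\vartheta$, for every $x$;
- $\max_j\|\Sigma_j(\vartheta)-\Sigma_j\|\le\Lambda\sqrt{p/N}$.

The last requirement says that the centre is adequate. It holds, for example, if $\|\vartheta-\theta_0\|\le\sqrt{p/N}$ and the maps $\Sigma_j(\cdot)$ are $\Lambda$-Lipschitz.

A *procedure with budget $T$* chooses pairs $(i,\theta)$ sequentially and observes $\ell(X_i,\theta)$ exactly. It may randomize, adapt to earlier answers and revisit observations, but it has no other access to the data. Its expected number of evaluations must be at most $T$ under every member of $\mathcal M_\beta$. Define
$$R_q=\inf_{\tilde\Sigma}\ \sup_{\mathcal M_\beta}\ E\|\tilde\Sigma-\Sigma\|_q^2,$$
where the infimum is over all such procedures.

**Theorem 2.** *Let $\Lambda$ exceed a sufficiently large absolute constant. For all $p\ge2$, $N,T\ge1$, $1\le\beta\le\sqrt p$ and $2\le q\le\infty$,*
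$$c\min\Big\{1,\ \frac pN+\frac{\beta^2p^2}{T}\Big\}\le R_q\le C\min\Big\{1,\ s\Big(\frac pN+\frac{\beta^2p^2}{T}\Big)\Big\}.\tag{2.6}$$
*In addition,*
$$R_\infty\ge c\min\{1,\ p\log p/N\}.\tag{2.7}$$
*For $\beta=1$, both lower bounds hold even if the class is restricted to convex losses.*

Since $s\le q$, the bounds in (2.6) match for each fixed finite $q$. For $q=\infty$ and $T\ge\beta^2Np$, the upper bound matches (2.7).

In particular, when $\beta=1$, order $p$ evaluations per observation give the same minimax rate as unlimited evaluations. This is the cost of one numerical gradient. When $\beta=\sqrt p$, $q=2$ and $N\ge Cp$, order $p^2$ evaluations per observation are necessary for that rate. This is the cost of a full numerical Hessian.

**Remark.** For $q=2$ one need not know $\beta$. Take $\tau=p$, omit the clipping, and draw the $K$ observations with replacement from $X_1,\dots,X_N$. Proposition 1 and the law of total variance give
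$$E\|\hat\Sigma_j-\Sigma_j(\vartheta)\|_2^2\le C(p/N+\beta p/K+p^2\omega^2)$$
at expected cost at most $C\beta pK$. This is again the trade-off in (2.6).

### 2.3. Perturbation around the *M*-estimator

In applications the centre is an estimator $\hat\theta$ computed from the same data. In that case we draw the $K$ observations in (2.5) with replacement from $X_1,\dots,X_N$. Theorem 1 then applies conditionally on the data, with $P$ replaced by the empirical distribution.

**Corollary 1.** *Use this estimator with $\beta=1$ and $q=\infty$, and suppose that $\|\hat\theta-\theta_0\|\to_p0$.*

*(a) Let $p$ be fixed and $E\|\dot\ell(X,\theta_0)\|^2<\infty$. Suppose that the second and third derivatives of $\ell$ are bounded near $\theta_0$, uniformly in $x$. Then $\hat\Sigma_j\to_p\Sigma_j$ for $j=1,2$ as $\min(N,K)\to\infty$ and $\sigma\to0$.*

*(b) Let $p\log N=o(N)$ and assume (C3). On the unit ball about $\theta_0$, suppose that $\ddot\ell(x,\cdot)$ is $N^\Lambda$-Lipschitz, that each $\Sigma_j(\cdot)$ is $\Lambda$-Lipschitz, and that for all unit vectors $u$,*
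$$\|\dot\ell\|^2\le\Lambda p,\qquad \|\ddot\ell\|\le\Lambda p,\qquad Ee^{(u^\top\dot\ell)^2/\Lambda}\le2,\qquad Ee^{u^\top|\ddot\ell|u/\Lambda}\le2.$$
*With $K=N$ and $\sigma\le N^{-\Lambda-2}$, the estimator uses $O_p(Np)$ evaluations and*
$$\|\hat\Sigma-\Sigma\|=O_p\big(\sqrt{p\log N/N}+\|\hat\theta-\theta_0\|\big).$$

Part (a) recovers, for the new estimator, the conclusion of Theorem 1 of Zhou et al. (2022) in their setting. Part (b) lets the dimension grow almost linearly with the sample size.

## 3. Comparative studies

We compare methods analytically in one model. Let $\ell=(y-x^\top\theta)^2/2$, where $x\sim N(0,I_p)$ and $y-x^\top\theta_0$ is an independent standard normal variable. Then $H_i=x_ix_i^\top$. Conditions (C2)–(C3) hold at $\vartheta=\theta_0$ with $\beta=1$ and an absolute $\Lambda$.

Every second difference of this loss is a linear functional of $H_i$. Accordingly, call $\tilde\Sigma_2=\sum_i\mathcal T_i(H_i)$ an *unbiased linear scheme with budget $T$* if the $\mathcal T_i$ are random linear maps on the symmetric matrices, jointly independent of the data, with
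$$\sum_iE\mathcal T_i=\mathrm{id},\qquad \sum_iE\operatorname{rank}\mathcal T_i\le T.$$
This covers unbiased linear combinations of second differences along any data-independent directions, whether coordinate, Gaussian or orthogonal.

**Proposition 2.** *In this model, let $p\ge2$.*

*(i) Every unbiased linear scheme with budget $T$ satisfies $E\|\tilde\Sigma_2-\Sigma_2\|_2^2\ge p^3/(2T)$.*

*(ii) The estimator of Zhou et al. (2022) with $K$ perturbations, each applied to all $N$ observations, satisfies $E\|\tilde\Sigma_2-\Sigma_2\|_2^2\ge p^3/(4K)$.*

**Table 1.** Evaluations needed in this model for mean squared error $\epsilon^2$ in estimating $\Sigma_2$ under $\|\cdot\|_2$, when $\epsilon\le1$ and $N\ge Cp/\epsilon^2$.

| Method | Evaluations |
|---|---|
| Original GRP | at least $Np^3/(4\epsilon^2)$ |
| Any unbiased linear scheme | at least $p^3/(2\epsilon^2)$ |
| Multilevel GRP | at most $Cp^2/\epsilon^2$, in expectation |

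The multilevel estimator does not rely on the rank-one form of $H_i$. Its bound is the same for every model satisfying (C1)–(C2) with $\beta=1$, once $\sigma$ is small enough that $p\omega\le\epsilon$.

## 4. Discussion

Within $\mathcal M_\beta$, the minimax error separates into a sampling term $p/N$ and an evaluation term $\beta^2p^2/T$. The second term shows that curvature which cancels across observations still has to be paid for: the cost depends on $E|H|$ even though the target depends only on $EH$.

The results have several limits. In spectral norm, a gap of at most $\log p$ remains when $T<\beta^2Np$. The minimax theorem takes the centre as given and does not count the cost of finding it. Evaluations are exact, linear algebra is not charged, and nondifferentiable losses are not covered. We have not optimized constants or run simulations, so we make no claim about performance at moderate $p$.

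## Appendix

Appendix A collects standard facts and proves a lemma and Proposition 1. Appendices B and C prove Theorems 1 and 2. Appendix D proves the remaining statements.

### Appendix A. A useful lemma and proof of Proposition 1

We use the following published results.

**(F1)** If $G$ is an $n\times k$ standard Gaussian matrix with $k\le n$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt k+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $G$ is standard Gaussian with $k$ columns and $A$ is fixed, then $E\|AG\|\le\sqrt k\|A\|+\|A\|_F$ (Halko et al., 2011, Proposition 10.1).

**(F3)** For independent bounded symmetric random matrices $Y_k$, one has $E\operatorname{tr}\exp(\sum_kY_k)\le\operatorname{tr}\exp(\sum_k\log Ee^{Y_k})$ (Tropp, 2012, Lemma 3.4).

**(F4)** For symmetric $A$ and $B$, the diagonal matrix of differences of their ordered eigenvalues has $\|\cdot\|_q$ norm at most $\|A-B\|_q$. If $h$ is $b$-Lipschitz on an interval containing both spectra, then $\|h(A)-h(B)\|_F\le b\|A-B\|_F$ (Bhatia, 1997).

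**(F5)** Suppose that $P_0,\dots,P_n$, with $n\ge2$, have parameters at pairwise distance at least $\delta$, and that $\mathrm{KL}(P_j,P_0)\le(\log n)/16$ for all $j$. Then every estimator has error at least $\delta/2$ with probability at least an absolute constant under some $P_j$ (Tsybakov, 2009, Theorem 2.5).

Constants in this appendix are absolute.

**Lemma 1.** *Assume (2.1) and $p\omega\le c_0\mu$. Put $d_\mu=\operatorname{tr}\min(H^2/\mu^2,1)$. Computing $B=B(\mu)$ takes at most $C(1+d_\mu)$ calls to $D$ in expectation, and*
$$E(B-H)^2\preceq C\{\min(H^2,\mu^2)+p^2\omega^2I\}.$$

**Proof.** *Step I: the cost.* Write $H=H_1+H_2$, where $H_1$ carries the eigenvalues exceeding $c_0\mu$ in absolute value. Let $V\in\mathbb R^{p\times k}$ hold the corresponding orthonormal eigenvectors. Then
$$k\le d_\mu/c_0^2,\qquad \|H_2\|\le c_0\mu,\qquad \|H_2\|_F^2\le\mu^2d_\mu.$$

Consider a trial with $c_0^{-4}(1+d_\mu)\le m<p$, so that $k\le c_0^2m$. By (F1), with probability at least $7/8$ the singular values of both $V^\top\Omega$ and $V^\top\Omega'$ lie in $[\sqrt m/2,2\sqrt m]$. On that event, $W=(V^\top\Omega)^\dagger V^\top\Omega'$ satisfies $\|W\|\le4$ and $H_1\Omega W=H_1\Omega'$. If $k=0$, take $W=0$.

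Put $\Xi=D(\Omega)-H_1\Omega$ and $\Xi'=D(\Omega')-H_1\Omega'$. On the same event,
$$D(\Omega')-D(\Omega)W=\Xi'-\Xi W,$$
so the left side of (2.3) is at most $\|\Xi'\|+4\|\Xi\|$. By (F2) and (2.2),
$$E\|\Xi'\|=E\|\Xi\|\le\sqrt m\|H_2\|+\|H_2\|_F+p\omega\sqrt m\le3c_0\mu\sqrt m.$$
By Markov's inequality, the trial fails to stop with probability at most $1/8+15c_0=1/4$.

Trials are independent, and a trial of size $m$ uses at most $3m$ calls, including Step 2 if it stops. The expected total is therefore at most $C(1+d_\mu)\sum_{l\ge0}2^l4^{-l}$.

*Step II: the residual at stopping.* For the final $Q$, let $\rho=\|(I-QQ^\top)H\|$. We show that
$$E\rho^4\le C\mu^4.\tag{A.1}$$
If $Q=I_p$, then $\rho=0$. For the other case, imagine that every trial with $m<p$ is performed. In trial $m$, let $R=(I-QQ^\top)H$, and let $v$ be a leading right singular vector of $R$. Both are functions of $\Omega$. Hence $\|\Omega'^\top v\|^2\sim\chi_m^2$, and $\|R\Omega'\|\ge\|R\|\,\|\Omega'^\top v\|$.

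By (2.2) and $p\omega\le\mu$, acceptance in (2.3) implies $\|R\|\le\mu\zeta_m$, where
$$\zeta_m=\Big(1+\frac{\|\Omega'\|_F}{\sqrt{pm}}\Big)\frac{\sqrt m}{\|\Omega'^\top v\|}.$$
Uniformly in $m\ge8$, the first factor has bounded moments of each order and the second has a bounded seventh moment. Hölder's inequality gives $E\zeta_m^6\le C$. Chebyshev's inequality gives
$$\Pr(\zeta_m>6)\le\Pr(\chi^2_{pm}>4pm)+\Pr(\chi_m^2<m/4)\le C/m.$$
Consequently,
$$E(\rho/\mu)^4\le6^4+\sum_m(E\zeta_m^6)^{2/3}\Pr(\zeta_m>6)^{1/3}.$$
The sum is bounded because $m$ runs over powers of two. This proves (A.1).

*Step III: the approximation error.* Write $\Pi=QQ^\top$, $\Pi^\perp=I-\Pi$ and $\Delta=D(Q)-HQ$. By (2.2), $\|\Delta\|\le p\omega$. The symmetric matrix
$$\tilde H=H+\tfrac12Q(Q^\top\Delta+\Delta^\top Q)Q^\top+\Pi^\perp\Delta Q^\top+Q\Delta^\top\Pi^\perp$$
satisfies $\tilde HQ=Z$, $Q^\top\tilde HQ=M$ and $\|\tilde H-H\|\le3p\omega$. Put $\tilde\rho=\|\Pi^\perp\tilde H\|\le\rho+3\mu$ and $\kappa=1+\tilde\rho/\mu$. Then $E\kappa^4\le C$ by (A.1).

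Let $U$ hold the orthonormal eigenvectors of $M$ whose eigenvalues exceed $\mu$ in absolute value. Set
$$Q_1=QU,\qquad M_1=U^\top MU,\qquad \Pi_1=Q_1Q_1^\top,\qquad A=\Pi^\perp\tilde HQ_1.$$
Terms involving $U$ are zero if there are no such eigenvalues. We have $\tilde HQ_1=Q_1M_1+A$ and $B=\tilde HQ_1M_1^{-1}Q_1^\top\tilde H$. It follows that
$$\tilde H-B=(\Pi_1^\perp-AM_1^{-1}Q_1^\top)\tilde H=\Pi_1^\perp\tilde H\Pi_1^\perp-AM_1^{-1}A^\top.\tag{A.2}$$
Here $\|A\|\le\tilde\rho$ and $\|M_1^{-1}\|\le1/\mu$. Moreover,
$$\|\Pi_1^\perp\tilde H\|\le\|\Pi^\perp\tilde H\|+\|(\Pi-\Pi_1)\tilde H\Pi^\perp\|+\|(\Pi-\Pi_1)\tilde H\Pi\|\le2\tilde\rho+\mu.$$
The two expressions in (A.2) therefore give, for every $u$,
$$\|(\tilde H-B)u\|\le\kappa\|\tilde Hu\|,\qquad \|(\tilde H-B)u\|\le\kappa^2\mu\|u\|.$$

Decompose $u=u_1+u_2$ along the spectral subspaces of $H$ with $|\lambda|>\mu$ and $|\lambda|\le\mu$. Applying the second bound to $u_1$ and the first to $u_2$ yields
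$$\|(H-B)u\|\le\kappa^2\big(\mu\|u_1\|+\|Hu_2\|+6p\omega\|u\|\big).$$
Since $\mu^2\|u_1\|^2+\|Hu_2\|^2=u^\top\min(H^2,\mu^2)u$, squaring and taking expectations completes the proof. ∎

**Proof of Proposition 1.** For $j<J$ we have $\mu_j=2^{-j}\tau\ge\tau/p$, so Lemma 1 applies to $B_j$. Averaging over $\nu$ gives
$$E\hat H=EB_0+\sum_{j=1}^J(EB_j-EB_{j-1})=F.$$

For a nonzero eigenvalue $\lambda$ of $H$, put $h_j=\min(|\lambda|/\mu_j,\mu_j/|\lambda|)$. Summing two geometric series gives $\sum_jh_j\le4$. Also,
$$2^j\min(\lambda^2,\mu_j^2)=\tau|\lambda|h_j,\qquad 2^{-j}\min(\lambda^2/\mu_j^2,1)=|\lambda|h_j/\tau.\tag{A.3}$$

From (2.4), for every $u$,
$$E\|(\hat H-H)u\|^2\le C\sum_{j=0}^J2^jE\|(B_j-H)u\|^2.$$
Apply Lemma 1 for $j<J$ and $\|F-H\|\le p\omega$ for $j=J$. The first identity in (A.3) and $\sum_{j\le J}2^j\le4p$ give the second-moment bound.

Finally, $B_j$ is computed with probability at most $2^{1-j}$, and $B_J$ takes $p\le2^J$ calls. The expected number of calls is thus at most $2+C\sum_{j<J}2^{-j}(1+d_{\mu_j})$. The second identity in (A.3) bounds this by $C(1+\operatorname{tr}|H|/\tau)$. ∎

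### Appendix B. Proof of Theorem 1

*Step I: one observation.* Since $\tau=p/\beta\ge\sqrt p$, Condition (C1) permits the use of Proposition 1. The expected number of evaluations per observation is at most
$$Cp(1+E\operatorname{tr}|H|/\tau)\le C\beta^2p.$$
Furthermore, $\|E\hat H-\Sigma_2(\vartheta)\|\le p\omega$ and
$$E\hat H^2\preceq2EH^2+C(\tau E|H|+I)\preceq CpI.$$

Taking the trace in (C2) gives $E\|g\|^4\le\Lambda p^2$. By (2.2), $\|\hat g-g\|\le\sqrt p\,\omega\le1$. Hence $\|E\hat g\hat g^\top-\Sigma_1(\vartheta)\|\le Cp\omega$. For a unit vector $u$,
$$u^\top E(\hat g\hat g^\top)^2u\le4E\big[(\|g\|^2+1)\{(u^\top g)^2+1\}\big]\le Cp.$$

*Step II: the clipped averages.* Let $W_k$ stand for either $\hat H_k$ or $\hat g_k\hat g_k^\top$, so that $EW_k^2\preceq CpI$. The inequality $|t-\psi_L(t)|\le t^2/L$ implies
$$\|EW_k-E\psi_L(W_k)\|\le Cp/L=C\sqrt{sp/K}.$$

Put $Y_k=\{\psi_L(W_k)-E\psi_L(W_k)\}/(2L)$ and $S=\sum_kY_k$. Then $\|Y_k\|\le1$, $EY_k=0$ and $EY_k^2\preceq(Cs/K)I$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\log Ee^{\pm Y_k}\preceq(Cs/K)I$. By (F3),
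$$p^{-1}E\operatorname{tr}e^{\pm S}\le e^{Cs}.$$
The inequality $|t|^s\le s^s(e^t+e^{-t})$ now gives $(E\|S\|_s^s)^{1/s}\le Cs$. As $s\ge2$ and $\|S\|_q\le e\|S\|_s$,
$$E\|2LS/K\|_q^2\le Cs^2L^2/K^2=Csp/K.$$
Adding the clipping bias and the bias from Step I proves the bounds for $\hat\Sigma_1$ and $\hat\Sigma_2$. The bound for $\hat\Sigma_2$ uses only the Hessian conditions in (C2).

*Step III: the sandwich.* By (C3), each ordered eigenvalue of $\hat\Sigma_2$ is raised by at most its distance from the corresponding eigenvalue of $\Sigma_2$. Thus (F4) gives $\|\hat\Sigma_{2+}-\Sigma_2\|_q\le2\|\hat\Sigma_2-\Sigma_2\|_q$. Using $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, we obtain
$$\|\hat\Sigma-\Sigma\|_q\le\Lambda^2\|\hat\Sigma_1-\Sigma_1\|_q+4\Lambda^4\|\hat\Sigma_2-\Sigma_2\|_q.\tag{B.1}$$
The triangle inequality finishes the proof. ∎

### Appendix C. Proof of Theorem 2

*Step I: the upper bound.* Let $C_1$ be the constant in the cost bound of Theorem 1. Use the first $K=\min\{N,\lfloor T/(C_1\beta^2p)\rfloor\}$ observations. Choose $\sigma$ so that $\omega=2M_3\sigma\le c_0p^{-3/2}N^{-1/2}$. If $K\ge1$, Theorem 1 bounds the risk by $Cs(p/N+\beta^2p^2/T)$. The constant estimator $I$ has risk at most $C$. This gives the other term in the minimum and also covers $K=0$.

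*Step II: two families of models.* For the lower bounds, translate so that $\vartheta=0$. All models below are quadratic with $\theta_0=0$, so only (C2) and (C3) need checking.

Let $d=\lfloor p/2\rfloor$. We work in dimension $2d$. If $p$ is odd, add $\theta_p^2/2-\varepsilon_0\theta_p$ to the loss, where $\varepsilon_0$ is an independent random sign. Both families are indexed by $\Gamma\in\mathbb R^{d\times d}$ with $\|\Gamma\|\le1/4$.

**Family 1**, used when $\beta^2<64$. Set $r=1$. Let $\xi\in\{\pm1\}^d$ and $y\in\{\pm1\}$ be uniform and let $z\sim N(0,I_d)$, all independent. Put
$$x=\begin{pmatrix}\xi\\ \Gamma\xi+z\end{pmatrix},\qquad \ell=\tfrac12(y-x^\top\theta)^2.$$
This loss is convex, and
$$\Sigma_1=\Sigma_2=\begin{pmatrix}I&\Gamma^\top\\ \Gamma&I+\Gamma\Gamma^\top\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I+\Gamma^\top\Gamma&-\Gamma^\top\\-\Gamma&I\end{pmatrix}.$$
For unit $u$ we have $E(u^\top x)^4\le C$, and hence $E\|x\|^2(u^\top x)^2\le Cp$. Thus (C2) and (C3) hold with $\beta=1$ and an absolute $\Lambda$.

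**Family 2**, used when $\beta^2\ge64$. Set $r=\lfloor\beta^2/64\rfloor$, so that $1\le r\le d/16$. Independently draw a uniform $r$-subset $S$ of $\{1,\dots,d\}$, a $d\times d$ standard Gaussian matrix $G$, and a uniform sign vector $\varepsilon\in\{\pm1\}^{2d}$. With $\Pi_S$ the coordinate projection, put
$$A=\Big(\frac dr\Gamma+\sqrt{\frac dr}\,G\Big)\Pi_S,\qquad H=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix},\qquad \ell=\tfrac12\theta^\top H\theta-\varepsilon^\top\theta.$$
Then $EA=\Gamma$, $\Sigma_1=I$, and the spectrum of $\Sigma_2$ lies in $[3/4,5/4]$. The score condition in (C2) is immediate. For the Hessian conditions, note that
$$H^2\preceq2I+2\operatorname{diag}(A^\top A,AA^\top),\qquad |H|\preceq I+\operatorname{diag}(|A|,|A^\top|).$$

Let $a=d/\sqrt r$. By (F1), $E(\|A\|^2\mid S)\le Ca^2$. We also have $A^\top A\preceq\|A\|^2\Pi_S$, $|A|\preceq\|A\|\Pi_S$ and $E\Pi_S=(r/d)I$. Therefore
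$$EA^\top A\preceq CdI,\qquad E|A|\preceq C\sqrt r\,I.$$
A direct calculation gives $EAA^\top=(d/r)\Gamma\Gamma^\top+dI\preceq2dI$.

It remains to bound $E|A^\top|$. The term $(d/r)\Gamma\Pi_S$ has norm at most $a/4$. By (F1) with $t=\sqrt d/4$, the $r$ nonzero singular values of $A$ are therefore at least $a/4$, except on an event of probability at most $2e^{-d/32}$. Off that event, $|A^\top|\preceq4AA^\top/a$. On it, use $|A^\top|\preceq\|A\|I$ and the Cauchy–Schwarz inequality. This gives
$$E|A^\top|\preceq(8d/a+Cae^{-d/64})I\preceq C\sqrt r\,I.$$
Thus (C2) holds with an absolute $\Lambda$.

In both families $r\ge\beta^2/128$. Writing $\Sigma_\Gamma$ for the sandwich matrix, we also have
$$\|\Gamma-\Gamma'\|_F\le C\|\Sigma_\Gamma-\Sigma_{\Gamma'}\|_F.\tag{C.1}$$
In Family 1 this holds because $-\Gamma$ is a block of $\Sigma_\Gamma$. In Family 2, $\Gamma$ is a block of $\Sigma_\Gamma^{-1/2}$, and (F4) applies.

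*Step III: the information in one evaluation.* Reveal all signs and subsets to the procedure. Their law does not depend on $\Gamma$. Let $\gamma=\operatorname{vec}\Gamma$. What remains of observation $i$ is a Gaussian vector
$$Y_i\sim N(\mathcal A_i\gamma,I_{rd}),\qquad \|\mathcal A_i\|^2=d/r,$$
with $\mathcal A_i$ known. In Family 1, $Y_i=\Gamma\xi_i+z_i$. In Family 2, $Y_i$ lists the columns of $\sqrt{r/d}\,A_i$ indexed by $S_i$.

Each evaluation is a known function of one linear functional $w^\top Y_i$, and we reveal that functional as well. By Gram–Schmidt, we may take the vectors $w$ used on each observation to be orthonormal, discarding redundant queries. There are at most $Nrd$ such queries. Given $\gamma$ and the past, the $t$th answer has law $N(a_t^\top\gamma,1)$, where $a_t=\mathcal A_{i_t}^\top w_t$ and $\|a_t\|^2\le d/r$.

Give $\gamma$ the prior $N\{0,I/(4096d)\}$, defining the observations by the same formulas for all $\Gamma$. By (F2), $E\|\Gamma\|\le1/32$, so $\Pr(\|\Gamma\|>1/4)\le1/8$. Interrupt the procedure, with an arbitrary output, if it requests more than $8T$ evaluations. By Markov's inequality, the probability that $\|\Gamma\|\le1/4$ and an interruption occurs is at most $1/8$.

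Condition also on the procedure's random seed. The queries and the stopping decision are then functions of earlier answers, so they contribute no further factor to the likelihood. The posterior of $\gamma$ is therefore Gaussian with precision matrix $4096dI+\sum_ta_ta_t^\top$. Its trace is at most $d^2\lambda$, where
$$\lambda=4096d+\min\{8T/(rd),\,N\}.$$
At least half of its eigenvalues are at most $2\lambda$.

In an eigenbasis the posterior coordinates are independent. The square of a normal variable with given variance is stochastically smallest when its mean is zero. Hence, for any estimator $\hat\Gamma$, the posterior law of $\|\hat\Gamma-\Gamma\|_F^2$ stochastically dominates $\chi^2_{\lceil d^2/2\rceil}/(2\lambda)$. For an absolute $c>0$, it follows that
$$\Pr(\|\hat\Gamma-\Gamma\|_F^2\ge cd^2/\lambda)\ge3/4.\tag{C.2}$$

Given the output $\tilde\Sigma$, let $\hat\Gamma$ minimize $\|\tilde\Sigma-\Sigma_{\Gamma'}\|_F$ over $\|\Gamma'\|\le1/4$. By (C.1), $\|\hat\Gamma-\Gamma\|_F\le C\|\tilde\Sigma-\Sigma_\Gamma\|_F$ whenever $\|\Gamma\|\le1/4$.

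With probability at least $1/2$, the event in (C.2) occurs, $\|\Gamma\|\le1/4$, and there is no interruption. In that case
$$\|\tilde\Sigma-\Sigma_\Gamma\|_q^2\ge\frac1p\|\tilde\Sigma-\Sigma_\Gamma\|_F^2\ge\frac{cd}{\lambda}\ge c\min\Big\{1,\ \frac dN+\frac{rd^2}{T}\Big\}.$$
The supremum of the risk over $\|\Gamma\|\le1/4$ is at least half of this bound. Since $d\ge p/3$ and $r\ge\beta^2/128$, this proves (2.6).

*Step IV: the spectral norm.* Take the convex loss $\ell=\|\theta\|^2/2-x^\top\theta$ with $x=\sqrt p\,\eta e_U$, where $U$ is uniform on $\{1,\dots,p\}$. Under $P_j$, for $0\le j\le p$, let
$$\eta\mid U\sim N(0,\,1+\delta1\{U=j\}),\qquad \delta^2=\min\{1,\ p\log p/(4N)\}.$$
These models satisfy (C2) and (C3) with $\beta=1$ and $\Lambda=12$. Their sandwich matrices are $I+\delta e_je_j^\top$, with $e_0=0$, and they lie at pairwise spectral distance $\delta$. For $j\ge1$,
$$\mathrm{KL}(P_j^N,P_0^N)=\frac N{2p}\{\delta-\log(1+\delta)\}\le\frac{N\delta^2}{4p}\le\frac{\log p}{16}.$$
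Now (F5) gives (2.7), even for estimators that see the full data. ∎

### Appendix D. Proofs of Corollary 1 and Proposition 2

Write $\mathbb P_N$ for the sample average.

**Proof of Corollary 1(a).** With probability tending to one, the empirical distribution satisfies (C1) at $\hat\theta$ with $\omega=O(\sigma)$, as well as the Hessian bounds in (C2). Theorem 1 gives $\hat\Sigma_2-\mathbb P_N\ddot\ell(\cdot,\hat\theta)\to_p0$. The bound on the third derivative and the law of large numbers then give $\hat\Sigma_2\to_p\Sigma_2$.

For the score, let $G(x)=\dot\ell(x,\theta_0)\dot\ell^\top(x,\theta_0)$. The bounded Hessian and (2.2) imply $\sup_x\|\hat g(x)-\dot\ell(x,\theta_0)\|=o_p(1)$. By (F4) and $L\to\infty$,
$$\mathbb P_N\|\psi_L(\hat g\hat g^\top)-G\|_F\le\mathbb P_N\|\hat g\hat g^\top-G\|_F+\mathbb P_N\big[\|G\|_F1\{\|G\|_F>L\}\big]=o_p(1).$$
By the conditional Markov inequality, $\hat\Sigma_1$ differs by $o_p(1)$ from the resampled average of $G$.

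For a bounded function, the resampled average is unbiased with variance $O(N^{-1}+K^{-1})$. Approximating $G$ in $L^1(P)$ by bounded functions shows that its resampled average converges to $\Sigma_1$ in $L^1$. ∎

**Proof of Corollary 1(b).** Let $W$ be any of $\dot\ell\dot\ell^\top$, $\ddot\ell$ and $|\ddot\ell|$. By the assumptions and (F4), $W$ is $N^C$-Lipschitz in $\theta$. The variables $u^\top Wu$ are uniformly sub-exponential, and $\|EW\|\le\Lambda$.

Take an $N^{-C-1}$-net of the unit ball about $\theta_0$ and a $1/4$-net of the unit sphere. The logarithm of the number of pairs is $O(p\log N)$. Bernstein's inequality and a union bound give
$$\sup_{\|\theta-\theta_0\|\le1}\|\mathbb P_NW(\cdot,\theta)-EW(X,\theta)\|=O_p\big(\sqrt{p\log N/N}\big).\tag{D.1}$$

We have $\|g\|^2gg^\top\preceq\Lambda p\,gg^\top$ and $H^2\preceq\Lambda p|H|$. Thus, with probability tending to one, the empirical distribution satisfies (C2) at $\hat\theta$ with $\beta=1$ and constant $2\Lambda^2$. It also satisfies (C1) with $\omega=2N^{-2}$.

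Theorem 1, applied conditionally, gives the cost bound. It also shows that each $\hat\Sigma_j$ is within $O_p(\sqrt{p\log N/N})$ of its empirical counterpart at $\hat\theta$. Combining this with (D.1), the Lipschitz property of $\Sigma_j(\cdot)$ and (B.1) proves the claim. ∎

**Proof of Proposition 2.** (i) For symmetric $A$, $\operatorname{var}(x^\top Ax)=2\|A\|_F^2$. Thus $H_i$ has covariance operator $2\,\mathrm{id}$ on the symmetric matrices. Conditioning on the maps gives
$$E\|\tilde\Sigma_2-\Sigma_2\|_F^2\ge2\sum_iE\|\mathcal T_i\|_{\rm HS}^2,$$
where HS denotes the Hilbert–Schmidt norm. By unbiasedness and the Cauchy–Schwarz inequality,
$$\frac{p(p+1)}2=\sum_iE\operatorname{tr}\mathcal T_i\le\sum_iE\big\{(\operatorname{rank}\mathcal T_i)^{1/2}\|\mathcal T_i\|_{\rm HS}\big\}\le\Big(T\sum_iE\|\mathcal T_i\|_{\rm HS}^2\Big)^{1/2}.$$
Combine the two displays and divide by $p$.

(ii) Let $\bar H=N^{-1}\sum_iH_i$. Given the data, the estimator of Zhou et al. averages $K$ independent copies of
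$$Y=\tfrac12(z^\top\bar Hz)\Big(zz^\top-\frac{\|z\|^2}{p+2}I\Big),\qquad z\sim N(0,I_p),$$
whose conditional mean is $\bar H$. The matrix in parentheses has an eigenvalue $\|z\|^2(p+1)/(p+2)$. Also, $E\{(z^\top\bar Hz)\|z\|^2\mid\bar H\}=(p+2)\operatorname{tr}\bar H$. Jensen's inequality therefore gives
$$E(\|Y\|_F^2\mid\bar H)\ge(p+1)^2(\operatorname{tr}\bar H)^2/4.$$
Since $\|\bar H\|_F\le\operatorname{tr}\bar H$ and $p\ge2$, we obtain $E(\|Y-\bar H\|_F^2\mid\bar H)\ge p^2(\operatorname{tr}\bar H)^2/4$. Finally, $E(\operatorname{tr}\bar H)^2\ge p^2$. Dividing by $Kp$ proves the claim. ∎
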